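\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{Incentive-compatible Bandits: A Short Route to Best of Both Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit bandit learning with self-interested experts. \citet{zm} showed
that truthfulness is compatible with optimal regret: their algorithm TS-Prod,
whose update is affine in the observed loss, has regret $O(\sqrt{KT})$ on
adversarial losses and $O(\sum_{i\ne *}\log(T)/\Delta_i)$ on stochastic
losses. We give a short, self-contained proof with explicit constants.

We first obtain both rates for a variant that works with gains. Its analysis
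needs only a moment computation and a one-step inequality, and no quantitative
lower bound on the sampling probabilities. One more short lemma gives the same
bounds for TS-Prod itself. We also correct its learning rate, which as
originally stated produces a negative probability when $K=2$, and we prove the
original statement for every $K$ for which the algorithm is well defined.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner repeatedly consults one of $K$
experts and sees only that expert's loss. If the experts care about being
consulted, the learning rule affects what they report. \citet{freeman}
studied rules under which honest reporting is optimal. They achieve this with
updates that are affine in the loss, in the manner of Prod \citep{cms}. Their
bandit algorithm WSU-UX has regret of order $T^{2/3}$, and no tuning improves
this rate \citep{mlm}.

\citet{zm} closed the gap to ordinary bandits. Their strongest result,
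Theorem~3, gives one affine rule that is optimal for both adversarial and
stochastic losses.\footnote{All numbering and constants attributed to that
paper refer to its arXiv version of May 2024.} Most of the work in its proof
lies in two places. One is a variance estimate, which rests on two auxiliary
minimization problems (their Lemmas 10--12). The other is a lower bound on all
sampling probabilities, proved by minimizing the update over the current
probability in each of two cases (their Lemma~5). We show that little of this
is needed. Our contributions are the following.
\begin{enumerate}
\item We replace the variance estimate by an identity and one use of the
AM--GM inequality (Lemma~\ref{lem:moments}).
\item We remove the need for a minimal probability by updating with gains.
This gives an incentive-compatible best-of-both-worlds algorithm whose entire
analysis is Section~\ref{sec:gain-analysis} (Theorem~\ref{thm:gain}).
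\item We prove the same guarantee for TS-Prod (Theorem~\ref{thm:ts}). Its
minimal probability follows from an additive recursion for the largest value
of $1/\sqrt{\pi_{t,i}}$.
\end{enumerate}
The proofs use no results from the bandit literature. For completeness,
Appendix~\ref{app:lb} also proves the bound of \citet{zm} for their
importance-weighting-free algorithm LB-Prod.

\section{Problem setting and related work}
\subsection{Adversarial bandits}
There are $K\ge2$ arms. In round $t$ the environment fixes
$\ell_t\in[0,1]^K$, and the learner draws $A_t\sim\pi_t$ and observes
$\ell_{t,A_t}$. Let $e_i$ be the $i$-th unit vector, and let $*$ be an arm with
the smallest expected total loss. The (pseudo-)regret is
\[
R_T=\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,*})
   =\E\sum_{t=1}^T\ip{\pi_t-e_*,\ell_t}.
\]
We write $\E_t$ for the expectation over $A_t$, given the past and $\ell_t$.

\subsection{Incentive-compatible online learning}
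In the model of \citet{freeman}, the selected expert makes a report, which is
scored by a proper loss. The expert wants to maximize its expected probability
of being selected in the next round. Following \citet{zm}, we call an update
\emph{linear} if $\pi_{t+1}$ is affine in $\ell_{t,A_t}$ and its coordinate
$A_t$ has negative slope. Under such a rule the expert does best by minimizing
its expected loss, that is, by reporting truthfully. It therefore suffices to
find a linear rule with small regret in the ordinary bandit problem.

\subsection{Best of both worlds}
In the stochastic setting the vectors $\ell_t$ are i.i.d., and as in
\citet{zm} we assume $\Delta_i=\E[\ell_{t,i}-\ell_{t,*}]>0$ for all $i\ne*$.
Tsallis-INF \citep{ab,zs} has optimal regret in both settings, and \citet{lo}
give a compact proof of this fact. Its update is not linear, and their proof
uses that each iterate solves a regularized minimization problem, so it does
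not apply here.

We borrow several ideas. The linearized Tsallis step, the potential, and the
use of a bias to absorb the second-order error come from \citet{zm}. Their
bias also pays for the decreasing learning rate, following \citet{fang}.
Working with gains goes back to Exp3 and INF \citep{auer,ab}. Our last step is
the self-bounding argument of \citet{wl} and \citet{zs}, in the form used by
\citet{lo}.

\section{Best of both worlds without a minimal probability}
For an offset $N>0$, define
\[
\eta_t=\frac1{\sqrt{N+26t}}\quad(t\ge0),\qquad
W_t=\sum_{j=1}^K\pi_{t,j}^{3/2},\qquad
q_{t,i}=\frac{\pi_{t,i}^{3/2}}{W_t}.
\]
Our first algorithm starts from the uniform distribution $\pi_1$ and sets
\[
\pi_{t+1}=\pi_t+2\eta_t\sqrt{\pi_{t,A_t}}\,(1-\ell_{t,A_t})\,(e_{A_t}-q_t)
 +40\eta_t^2\,(\pi_t-q_t).\tag{Gain-Prod}
\]
Both increments are multiples of a difference of two distributions, so the
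total mass stays $1$. The rule is linear: the slope of coordinate $A_t$ is
$-2\eta_t\sqrt{\pi_{t,A_t}}(1-q_{t,A_t})$, which is negative when $\pi_t$ is
positive.

\begin{theorem}\label{thm:gain}
With $N=1600K$, all iterates of Gain-Prod are positive probability vectors.
For every $T\ge1$, the regret satisfies
\[
R_T\le29\sqrt{KT}
\qquad\text{and}\qquad
R_T\le\sum_{i\ne*}\left(160+\frac{100(1+\log T)}{\Delta_i}\right)
\]
in the adversarial and the stochastic setting, respectively.
\end{theorem}

\subsection{Analysis of Gain-Prod}\label{sec:gain-analysis}
Within a round we drop the index $t$ and write $p=\pi_t$ and $p'=\pi_{t+1}$,
where $p$ is positive. Let
\[
x_i=\frac{p_i'}{p_i}-1,\qquad d_i=\frac{\I(A=i)-q_i}{p_i},\qquad
\kappa=\frac1{\eta_t}\left(\frac1{\eta_t}-\frac1{\eta_{t-1}}\right)
      =\frac{26}{1+\sqrt{1-26\eta^2}}.
\]
If $\eta\le\frac1{20}$, then $13\le\kappa\le13.5$. Since
$K^{-1/2}\le W\le1$, we also have
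\begin{equation}\label{eq:q}
q_i\ge p_i^2,\qquad \frac{q_i}{p_i}=\frac{\sqrt{p_i}}{W}\le\sqrt{Kp_i}.
\end{equation}
We start with the first two moments of a step in the direction $e_A-q$.

\begin{lemma}\label{lem:moments}
For every arm $i$ and every $s\in\mathbb R^K$ that does not depend on $A$,
\[
\E_t[s_Ad_i]=s_i-\frac{\ip{p,s}}{W}\sqrt{p_i},\qquad
\E_t[p_Ad_i^2]\le\tfrac43(1-p_i^2).
\]
\end{lemma}
\begin{proof}
The first claim is immediate from $A\sim p$. For the second, expand the
square and use $p_a/p_i=(q_a/q_i)^{2/3}$:
\[
\E_t[p_Ad_i^2]=\sum_a\frac{p_a^2}{p_i^2}\bigl(\I(a=i)-q_i\bigr)^2
=1-2q_i+q_i^{2/3}\sum_aq_a^{4/3}.
\]
The last sum is at most $1$, and $q_i^{2/3}\le(1+2q_i)/3$ by AM--GM. The total
is thus at most $\frac43(1-q_i)\le\frac43(1-p_i^2)$.
\end{proof}

The potential is the Tsallis Bregman divergence between $e_*$ and $p$, which
has the closed form
\[
G(p)=\frac1{\sqrt{p_*}}+\sum_{i=1}^K\sqrt{p_i}-2\ \ge0 .
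\]
The next lemma applies to any update whose relative changes $x_i$ satisfy the
following conditions for every arm $i$.
\begin{itemize}
\item[(A)] $x_i\ge-\frac1{10}$.
\item[(B)] $\E_t[x_i]=2\eta^2b_i-2\eta\sqrt{p_i}\,\ell_i+c\sqrt{p_i}$, where
$c$ does not depend on $i$ and $\kappa+\frac{13}2(1-p_i)\le b_i\le20$.
\item[(C)] $\E_t[x_i^2]\le13\eta^2(1-p_i^2)$.
\end{itemize}

\begin{lemma}\label{lem:step}
If $\eta_t\le\frac1{20}$ and (A)--(C) hold in round $t$, then
\[
\ip{p-e_*,\ell}+\frac{\E_t[G(p')]}{\eta_t}-\frac{G(p)}{\eta_{t-1}}
\le\frac{10}{\sqrt t}\sum_{i\ne*}\sqrt{p_i}.
\]
\end{lemma}
\begin{proof}
Put $S=\sum_{i\ne*}\sqrt{p_i}$ and $B=(1-p_*)/\sqrt{p_*}$. Then
$G(p)\le S+B$ and $p_*B\le1-p_*\le S$. For $x\ge-\frac1{10}$ we have
\begin{equation}\label{eq:taylor}
\sqrt{1+x}\le1+\frac x2,\qquad \frac1{\sqrt{1+x}}\le1-\frac x2+\frac{x^2}2,
\end{equation}
the latter because the second derivative $\frac34(1+x)^{-5/2}$ is at most $1$
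on this range. By (A),
\[
G(p')-G(p)\le\sum_i\frac{p_i-\I(i=*)}{2\sqrt{p_i}}\,x_i
+\frac{x_*^2}{2\sqrt{p_*}}.
\]
Take expectations using (B) and (C). The constant $c$ drops out because the
coordinates of $p-e_*$ sum to zero. This leaves
\begin{align*}
\ip{p-e_*,\ell}+\frac{\E_t[G(p')]-G(p)}{\eta}
&\le\eta\Bigl(\sum_{i\ne*}b_i\sqrt{p_i}-b_*B+\tfrac{13}2(1+p_*)B\Bigr)\\
&\le\eta\,(20S-\kappa B+13p_*B)\ \le\ \eta\,(33S-\kappa B).
\end{align*}
Now add $(\eta_t^{-1}-\eta_{t-1}^{-1})G(p)\le\eta\kappa(S+B)$. The terms in
$B$ cancel, and $(33+\kappa)\eta\le46.5/\sqrt{26t}\le10/\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Here $\eta\sqrt K\le\frac1{40}$, and the update reads
\[
x_i=2\eta\sqrt{p_A}\,(1-\ell_A)\,d_i+40\eta^2(1-q_i/p_i).
\]
By \eqref{eq:q}, $x_i\ge-(2\eta+40\eta^2)\sqrt K\ge-\frac3{40}$. This gives
(A), and positivity of all iterates by induction. Lemma~\ref{lem:moments} and
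$q_i/p_i=\sqrt{p_i}/W$ give (B) with $b_i=20$. For (C), write
\[
1-q_i/p_i=(1-q_i)-(1-p_i)\,q_i/p_i .
\]
By \eqref{eq:q}, this is a difference of two numbers in
$[0,\sqrt{K(1-p_i^2)}]$. The triangle inequality in $L^2$ and
Lemma~\ref{lem:moments} then yield
\[
\sqrt{\E_t[x_i^2]}\le\Bigl(\tfrac4{\sqrt3}\eta+40\eta^2\sqrt K\Bigr)
\sqrt{1-p_i^2}\le\Bigl(\tfrac4{\sqrt3}+1\Bigr)\eta\sqrt{1-p_i^2},
\]
and $(4/\sqrt3+1)^2<13$.

\textbf{Regret.} Sum Lemma~\ref{lem:step} over $t$. Since $G\ge0$ and
$G(\pi_1)/\eta_0=80(K-\sqrt K)$,
\begin{equation}\label{eq:regret}
R_T\le80(K-1)+10\,\E\sum_{t=1}^T\sum_{i\ne*}\sqrt{\pi_{t,i}/t}.
\end{equation}
As $\sum_i\sqrt{\pi_{t,i}}\le\sqrt K$, the last term is at most
$20\sqrt{KT}$. Together with $R_T\le T$, this gives
$R_T\le\min\{80K,T\}+20\sqrt{KT}\le29\sqrt{KT}$.

In the stochastic setting, $R_T=\E\sum_t\sum_{i\ne*}\Delta_i\pi_{t,i}$.
Inserting
$10\sqrt{\pi_{t,i}/t}\le\frac12\Delta_i\pi_{t,i}+\frac{50}{t\Delta_i}$ into
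\eqref{eq:regret} gives
\[
R_T\le80(K-1)+\frac{R_T}2+\sum_{i\ne*}\frac{50(1+\log T)}{\Delta_i},
\]
which rearranges to the second bound.
\end{proof}

\subsection{Intuition of Gain-Prod}
A loss-based step removes mass of order $\eta\sqrt{p_A}$ from the played arm.
This is more than the arm has when $p_A\ll\eta^2$. TS-Prod compensates by
paying the played arm a bonus of order $\eta^2$. The bonus is random, however,
and for very small $p_i$ it dominates the variance of $x_i$. This is why its
analysis must keep $p_i$ above a multiple of $\eta^2$.

A gain-based step removes mass only in proportion to $p_i^{3/2}$, which every
arm can afford. The bias is then not needed for positivity. It can be paid
deterministically to all arms, as in the algorithm of Theorem~4 of
\citet{zm}, and (A)--(C) hold throughout the interior of the simplex.

\section{The original TS-Prod}
TS-Prod also starts from the uniform distribution. With
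$b_i=\kappa+\frac{13}2(1-p_i)$, Algorithm~2 of \citet{zm} is
\[
\tilde\ell_i=\Bigl(\ell_i-\frac{\eta b_i}{\sqrt{p_i}}\Bigr)\I(A=i),\qquad
p_i'=p_i\Bigl(1-\frac{2\eta}{\sqrt{p_i}}\Bigl(\tilde\ell_i
-\frac{p_i}{W}\sum_j\sqrt{p_j}\,\tilde\ell_j\Bigr)\Bigr).
\]
Multiplying out shows that this is a single step in the direction $e_A-q$:
\[
p'=p+s_A(e_A-q),\qquad s_i=2\eta^2b_i-2\eta\sqrt{p_i}\,\ell_i.\tag{TS-Prod}
\]
It preserves total mass and is linear, with the same slope as Gain-Prod.

Theorem~3 of \citet{zm} takes $N=K$. It asserts regret $O(\sqrt{KT}+K\log T)$
in the adversarial setting and $O(\sum_{i\ne*}\log(T)/\Delta_i)$ in the
stochastic setting. This offset needs a correction. For $N=K=2$, the first
round has $\eta^2=\frac1{28}$ and $b_i=28-\sqrt{56}+\frac{13}4>23$. Hence
$s_A>\frac{46}{28}-\frac2{\sqrt{56}}>1$, and the unplayed arm receives
probability $(1-s_A)/2<0$. We call the algorithm \emph{well defined} if its
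iterates are positive for all sequences of actions and losses.

\begin{theorem}\label{thm:ts}
(i) With $N=1600K$, TS-Prod is well defined for every $K\ge2$ and satisfies
both bounds of Theorem~\ref{thm:gain}.

(ii) With $N=K$, TS-Prod satisfies the same bounds, up to an absolute constant
factor, for every $K$ for which it is well defined. This includes all
$K\ge400^2$.
\end{theorem}

\subsection{Analysis of TS-Prod}
It remains only to check (A)--(C). Let $z_t=\max_i1/\sqrt{\pi_{t,i}}$.

\begin{lemma}\label{lem:ts}
Consider a round of TS-Prod, with any offset, in which $p$ is positive and
$40\eta^2\sqrt K\le\frac1{10}$. Then (A) and (B) hold, and
\begin{equation}\label{eq:floor}
z_{t+1}\le\max\Bigl\{z_t+40\eta_t^2\sqrt K,\ \frac1{13\eta_t}\Bigr\}.
\end{equation}
If in addition $z_t\le1/(13\eta_t)$, then (C) holds.
\end{lemma}
\begin{proof}
We have $\eta\le\frac1{20}$, so $13\le b_i\le20$. Since $x_i=s_Ad_i$,
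Lemma~\ref{lem:moments} gives (B). Everything else follows from
\[
26\eta^2-2\eta\sqrt{p_A}\le s_A\le40\eta^2.
\]
If $s_A<0$, only arm $A$ loses mass, and $\sqrt{p_A}>13\eta$. AM--GM gives
$s_A\ge-p_A/26$, hence (A). Moreover,
$p_A'\ge p_A+s_A\ge(\sqrt{p_A}-\eta)^2+25\eta^2\ge(13\eta)^2$, hence
\eqref{eq:floor}.

If $s_A\ge0$, then \eqref{eq:q} gives $x_i\ge-v_i$ with
$v_i=40\eta^2\sqrt{Kp_i}\le\frac1{10}$, hence (A). By \eqref{eq:taylor},
$1/\sqrt{p_i'}\le(1+v_i)/\sqrt{p_i}\le z_t+40\eta^2\sqrt K$, hence
\eqref{eq:floor}.

Finally, $z_t\le1/(13\eta)$ implies $|s_A|\le\frac{40}{13}\eta\sqrt{p_A}$.
Lemma~\ref{lem:moments} then gives (C), because
$\frac43(\frac{40}{13})^2<13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Let $N=1600K$. Then $z_1=\sqrt K\le1/(13\eta_0)$ and $\eta_t\le\frac1{40}$.
Since $\kappa\ge13$,
\[
40\eta_t^2\sqrt K\le\eta_t\le\frac1{13\eta_t}-\frac1{13\eta_{t-1}}.
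\]
By induction with Lemma~\ref{lem:ts}, every $\pi_t$ is positive and
$z_t\le1/(13\eta_{t-1})\le1/(13\eta_t)$. So (A)--(C) hold in every round.
Lemma~\ref{lem:step} gives \eqref{eq:regret}, and both bounds follow as
before. Part (ii) is the same argument started after $O(K)$ rounds; the
details are in Appendix~\ref{app:offset}.
\end{proof}

\section{Discussion}
The best-of-both-worlds guarantee for incentive-compatible bandits follows
from three properties of the relative change in each probability: a one-sided
bound, its mean, and its second moment. Gain-Prod has these properties at
every positive distribution, and TS-Prod has them on a region that it never
leaves. We chose the constants so that one lemma serves both algorithms, and
did not optimize them. We have not revisited Theorems~1 and~4 of \citet{zm},
which concern other algorithms and give no better rates. Like theirs, our
stochastic bound assumes a unique best arm. It would be interesting to remove
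this assumption with an equally short argument.

\appendix

\section{Proof of Theorem~\ref{thm:ts}(ii)}\label{app:offset}
Let $N=K$ and $t_1=250K$. We first show that $z_{t_1}\le M\sqrt K$ for an
absolute constant $M$. If $K\ge400^2$, then
$40\eta_t^2\sqrt K\le40/\sqrt K\le\frac1{10}$ in every round. By
Lemma~\ref{lem:ts} the algorithm is well defined, and
\[
z_{t_1}\le\sqrt K+\frac1{13\eta_{t_1}}+\frac{40t_1}{\sqrt K}=O(\sqrt K).
\]
Now take a smaller $K$ for which the algorithm is well defined. For each of
the finitely many action sequences, $z_{t_1}$ is a continuous function of the
observed losses on $[0,1]^{t_1-1}$, so it is bounded. There are finitely many
such $K$, so one $M$ covers all cases.

For $t\ge t_1$ we have $\eta_t\le1/(80\sqrt K)$, so Lemma~\ref{lem:ts} applies
and $40\eta_t^2\sqrt K\le\eta_t/2$. The threshold $1/(13\eta_{t-1})$ grows by
at least $\eta_t$ in round $t$. By \eqref{eq:floor}, the excess
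$y_t=z_t-1/(13\eta_{t-1})$ therefore satisfies
\[
y_{t+1}\le\max\{y_t-\eta_t/2,\ 0\}.
\]
For a sufficiently large absolute integer $m$,
\[
\sum_{t=t_1}^{mK-1}\eta_t\ge\frac{(m-250)K}{\sqrt{27mK}}\ge2M\sqrt K .
\]
Hence $y_t\le0$ for all $t\ge t_0=mK$, and (A)--(C) hold from then on. The
earlier rounds contribute at most $t_0=O(K)$ to the regret, and
$G(\pi_{t_0})/\eta_{t_0-1}\le(z_{t_0}+\sqrt K)/\eta_{t_0-1}=O(K)$. Summing
Lemma~\ref{lem:step} from $t_0$ gives \eqref{eq:regret} with $80$ replaced by
another absolute constant. Both bounds follow as before. \qed

\section{Analysis of LB-Prod}\label{app:lb}
The original proof for LB-Prod is already short, and we keep its potential and
comparator. The only change is to write the update as a projection, which
makes its validity and its moments immediate. With $v=p/\|p\|_2$ and $\pi_1$
uniform, Algorithm~1 of \citet{zm} is
\[
p_i'=p_i(1+x_i),\qquad x=-\eta\,\ell_A\,(I-vv^\top)e_A.\tag{LB-Prod}
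\]

\begin{theorem}[Theorem 2 of \citealp{zm}]
For losses in $[-1,1]^K$ and a constant $\eta\in(0,1)$, the iterates of
LB-Prod are positive probability vectors, and
$R_T\le2+\frac{K\log T}\eta+\frac{2\eta T}{1-\eta}$.
\end{theorem}
\begin{proof}
The matrix $I-vv^\top$ projects orthogonally onto $p^\perp$. So $\ip{p,x}=0$
and $|x_i|\le\eta<1$, which proves the first claim. With
$c=\sum_av_a^2\ell_a$,
\[
\E_t[x_i]=-\eta p_i(\ell_i-c),\qquad
\E_t[x_i^2]\le\eta^2\Bigl(p_i+v_i^2\sum_ap_av_a^2\Bigr)
=\eta^2p_i\Bigl(1+v_i\sum_av_a^3\Bigr)\le2\eta^2p_i.
\]
Let $u=(1-\frac1T)e_*+\frac1T\pi_1$ and
$H(p)=\sum_i\bigl(\frac{u_i}{p_i}-1-\log\frac{u_i}{p_i}\bigr)\ge0$. Then
$H(\pi_1)=-\sum_i\log(Ku_i)\le K\log T$. From $\log(1+x_i)\le x_i$ and
$\frac1{1+x_i}\le1-x_i+\frac{x_i^2}{1-\eta}$ we get
\[
\E_t[H(p')]-H(p)\le\sum_i\Bigl(1-\frac{u_i}{p_i}\Bigr)\E_t[x_i]
+\sum_i\frac{u_i\,\E_t[x_i^2]}{p_i(1-\eta)}
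\le-\eta\ip{p-u,\ell}+\frac{2\eta^2}{1-\eta}.
\]
Sum over $t$, divide by $\eta$, and use $\sum_t\ip{u-e_*,\ell_t}\le2$.
\end{proof}

\end{document}
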